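\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Sn}{{\mathcal S}(n)}
\newcommand{\Ln}{{\mathcal L}_n}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Short Proofs for Iterated Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Felzenszwalb, Klivans and Paul
that a matrix $X$ in the elliptope is a fixed point of linear
optimization exactly when $X^2=DX$ for a diagonal matrix $D$.  The
proof treats all matrices at once and needs no description of the
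normal cones of the elliptope.  We also simplify the proof that the
attractive fixed points are the vertices, replacing a long computation
along a curve by the sum of two inequalities.
\end{abstract}

\section{Introduction}

We revisit iterated linear optimization, a process introduced by
Felzenszwalb, Klivans and Paul \cite{FKP}.  In each step a point $x$ of
a compact set is replaced by a point $y$ of the set that maximizes
$x \cdot y$.  When the set is the elliptope, the feasible region of the
semidefinite relaxation of max-cut (\cite{GW}), the process serves as a
rounding method.  The main theorem of \cite{FKP} says that the fixed
points in the elliptope are the solutions of $X^2=DX$ with $D$ diagonal.
We prove it here as Theorem~\ref{thm:fixed}.

The difficulty is to show that every solution is a fixed point.  The
proof in \cite{FKP} splits $X$ into irreducible blocks, shows that $D$
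is scalar on each block, and derives a spectral normal form for the
blocks.  It then applies a description of the normal cones from
\cite{LP}, first to each block and then to the whole matrix.  We use
none of these steps.  The equation says that $D-X$ vanishes on the
range of $X$, while on the kernel of $X$ it agrees with $D$, whose
entries are non-negative.  So $D-X$ is positive semidefinite, and this
makes $X$ a fixed point.

In Theorem~\ref{thm:attractive} we prove the other theorem of
\cite{FKP} on the elliptope, that the attractive fixed points are the
vertices.  Unlike the original proof, ours is independent of the
equation $X^2=DX$.  For completeness we also include the convergence
theorem, Theorem~\ref{thm:converges}, with essentially its original
proof.

Later work applies the iteration to clustering (\cite{clustering}) and
relates it to projected subgradient ascent (\cite{FL}).  The fixed
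points in the elliptope are also the subject of a thesis (\cite{Lee})
whose full text we have not been able to consult.  The proofs in
\cite{FKP} are the only earlier ones we know, and after each of our
arguments we indicate what is taken from them.  In frame theory
$\|X\|^2$ is called the frame potential, and $X^2=DX$ is the Gram
matrix form of the equation for its critical points (see, e.g.,
\cite{BF,MNSV}).

\section{Iterated Optimization}

For a non-empty compact subset $\Delta$ of a Euclidean space, define
the set valued map
$$T(x) = \argmax_{y \in \Delta} \; x \cdot y.$$
An \emph{orbit} is any sequence with $x_{i+1} \in T(x_i)$ for all
$i \ge 0$.  A point $x$ is \emph{fixed} if $x \in T(x)$.

If $x \in \Delta$ and $y \in T(x)$ then $x \cdot (y-x) \ge 0$, so
\begin{equation}
\|y\|^2-\|x\|^2 = \|y-x\|^2 + 2\, x \cdot (y-x) \ge \|y-x\|^2.
\label{eqn:ascent}
\end{equation}
In particular the norm never decreases along an orbit in $\Delta$.

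\subsection{Convergence}

The following result is not needed in the later sections.

\begin{theorem}[Theorem 1 in \cite{FKP}]
\label{thm:converges}
The limit points of an orbit form a non-empty connected set, and each
of them is a fixed point of $T$.
\end{theorem}
\begin{proof}
By compactness the set $\Omega$ of limit points is non-empty and
compact, and the distance from $x_i$ to $\Omega$ tends to $0$.  For
$i \ge 1$ the norms $\|x_i\|$ are bounded and non-decreasing, so
(\ref{eqn:ascent}) gives $\|x_{i+1}-x_i\| \to 0$.

Suppose $x_i \to x$ along a subsequence.  Then $x_{i+1} \to x$ along
the same subsequence.  For $y \in \Delta$ we have
$x_i \cdot y \le x_i \cdot x_{i+1}$, and in the limit
$x \cdot y \le x \cdot x$.  Thus $x$ is fixed.

If $\Omega$ were disconnected it would be the union of two non-empty
compact sets at distance $3\delta>0$.  Eventually every $x_i$ is within
$\delta$ of one of them and every step is shorter than $\delta$.  From
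then on the orbit stays near the same set, so the other contains no
limit point, a contradiction.
\end{proof}

\section{Fixed Points}

We use the notion of stability from \cite{FKP}.

\begin{definition}
We call a fixed point $x$ \emph{attractive} when all orbits that start
sufficiently close to $x$ converge to $x$.
\end{definition}

If an orbit from $x_0 \in \Delta$ converges to $x$ then
$\|x_0\| \le \|x\|$ by (\ref{eqn:ascent}).  Therefore an attractive
fixed point is a local maximum of the norm on $\Delta$.

\section{Elliptope}

Write $\Sn$ for the space of real symmetric $n \times n$ matrices, with
inner product $X \cdot Y = \sum_{i,j} X_{i,j}Y_{i,j}$ and the
corresponding norm.  From now on $\Delta$ is the \emph{elliptope}
$$\Ln = \{ X \in \Sn \mid X \succcurlyeq 0, \;
X_{1,1} = \cdots = X_{n,n} = 1 \}.$$

Equivalently, $X \in \Ln$ when $X_{i,j} = v_i \cdot v_j$ for some unit
vectors $v_1,\ldots,v_n \in \reals^n$.  Given $X$ we fix such vectors.
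For a unit vector $u$, let $X[i,u] \in \Ln$ be the Gram matrix obtained
when $v_i$ is replaced by $u$.  It differs from $X$ only in positions
$(i,l)$ and $(l,i)$ with $l \neq i$, where its entry is $u \cdot v_l$.

\subsection{Fixed points in $\Ln$}

We can prove the main theorem directly from the definitions.

\begin{theorem}[Theorem 15 in \cite{FKP}]
\label{thm:fixed}
For $X \in \Ln$ we have $X \in T(X)$ if and only if $X^2=DX$ for some
diagonal matrix $D$.
\end{theorem}
\begin{proof}
Suppose $X \in T(X)$.  Fix $i$ and let $w = \sum_{l \neq i} X_{i,l}v_l$.
For every unit vector $u$,
$$0 \le X \cdot X - X \cdot X[i,u] = 2\, w \cdot (v_i-u).$$
Hence $w \cdot v_i = \|w\|$, which forces $w = \|w\| v_i$.  Adding
$v_i$ gives $\sum_l X_{i,l}v_l = (1+\|w\|)v_i$.  Set $D_{i,i}=1+\|w\|$
and take the inner product with $v_j$ to get
$(X^2)_{i,j} = D_{i,i}X_{i,j}$.

Now suppose $X^2=DX$.  Comparing diagonals gives
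$D_{i,i} = \sum_l (X_{i,l})^2 > 0$, so $\tr D = X \cdot X$.  Write any
$z \in \reals^n$ as $r+k$ with $r \in \range X$ and $k \in \ker X$.
The matrix $D-X$ is symmetric, and $(D-X)r=0$ because $(D-X)X=0$.
Therefore
\begin{equation}
z^\top (D-X) z = k^\top (D-X) k = k^\top D k \ge 0.
\label{eqn:key}
\end{equation}
Every $Y \in \Ln$ is a sum of matrices $zz^\top$ and has unit diagonal,
so
\[ X \cdot Y \le D \cdot Y = \tr D = X \cdot X. \qedhere \]
\end{proof}

The first paragraph is the one-vector variation of \cite{FKP}, with the
equality case of Cauchy--Schwarz in place of Lagrange multipliers.  In
the second, $D-X$ is the usual dual certificate for a semidefinite
program over $\Ln$ (see, e.g., \cite{LP}), which \cite{FKP} constructs
one block at a time.  The simplification is (\ref{eqn:key}).  For a
general objective $M$ with $MX=DX$, positivity of $D-M$ on $\ker X$ is
an extra condition.  For $M=X$ it is automatic, because the objective
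vanishes there.

\subsection{Examples}

Equality holds in (\ref{eqn:key}) only when $k=0$.  So the proof also
finds all the maximizers at a fixed point,
$$T(X) = \{ Y \in \Ln \mid \range Y \subseteq \range X \}.$$

\begin{example}
Consider an irreducible and a reducible fixed point from the list for
${\mathcal L}_3$ in \cite{FKP},
$$X = \begin{pmatrix}
1 & -\frac12 & -\frac12 \\
-\frac12 & 1 & -\frac12 \\
-\frac12 & -\frac12 & 1
\end{pmatrix}, \qquad
X' = \begin{pmatrix}
1 & 0 & 0 \\
0 & 1 & 1 \\
0 & 1 & 1
\end{pmatrix}.$$
The diagonal matrices are $D=\frac32 I$ and $D'=\mathrm{diag}(1,2,2)$.
If $Y$ is the Gram matrix of unit vectors $u_1,u_2,u_3$, the two
certificates read
$$X \cdot X - X \cdot Y = \tfrac12 \|u_1+u_2+u_3\|^2, \qquad
X' \cdot X' - X' \cdot Y = \|u_2-u_3\|^2.$$
Thus $T(X)=\{X\}$, while $T(X')$ is the edge of ${\mathcal L}_3$ on
which $Y_{2,3}=1$.
\end{example}

\subsection{Iteration in $\Ln$ and the vertices}

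A \emph{vertex} of a convex set is a point whose normal cone has full
dimension.  Laurent and Poljak \cite{LP} proved that the vertices of
$\Ln$ are the matrices $ss^\top$ with $s \in \{-1,+1\}^n$.  These are
exactly the matrices in $\Ln$ with all entries $\pm 1$, since
$X_{1,j}=\pm 1$ means $v_j = \pm v_1$.  As in \cite{FKP}, we work with
this description of the vertices.

\begin{proposition}
\label{prop:local}
Every local maximum $X$ of the norm on $\Ln$ is a vertex.
\end{proposition}
\begin{proof}
Let $q_i(u) = \sum_{l \neq i} (u \cdot v_l)^2$.  For a unit vector $u$,
$$\|X[i,u]\|^2 - \|X\|^2 = 2\,(q_i(u)-q_i(v_i)),$$
so $v_i$ is a local maximum of $q_i$ on the unit sphere.  For a
quadratic form such a maximum is global.  Indeed, the form
$h(u) = q_i(u) - q_i(v_i)\|u\|^2$ vanishes at $v_i$, and by homogeneity
$h \le 0$ on a neighborhood of $v_i$ in $\reals^n$.  Hence
$2t^2h(u) = h(v_i+tu)+h(v_i-tu) \le 0$ for any $u$ and small $t>0$.

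In particular $q_i(v_j) \le q_i(v_i)$ and $q_j(v_i) \le q_j(v_j)$ for
$i \neq j$.  When we add these inequalities the terms with
$l \notin \{i,j\}$ cancel, leaving
$$2 \le 2\,(v_i \cdot v_j)^2.$$
Therefore $X_{i,j} = \pm 1$.
\end{proof}

The idea of comparing $v_i$ with $v_j$ comes from Proposition 19 in
\cite{FKP}.  There $v_i$ moves along a curve towards $v_j$ or $-v_j$,
and the norm along the curve is computed with the help of $X^2=DX$.
The classical fact about quadratic forms lets us jump straight to
$v_j$.  Replacing each of two objects by a copy of the other is a
familiar device from Zykov's symmetrization of graphs (\cite{Zykov}).

\begin{theorem}[Theorem 20 in \cite{FKP}]
\label{thm:attractive}
A matrix $X \in \Ln$ is an attractive fixed point of $T$ if and only if
it is a vertex.
\end{theorem}
\begin{proof}
An attractive fixed point is a local maximum of the norm, so it is a
vertex by Proposition~\ref{prop:local}.

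For the converse we follow \cite{FKP}.  If $X$ is a vertex and
$M \in \Sn$ satisfies $\|M-X\|<1$, then $M_{i,j}X_{i,j}>0$ for all
$i,j$.  The entries of any $Y \in \Ln$ lie in $[-1,1]$, so
$$M \cdot Y \le \sum_{i,j} |M_{i,j}| = M \cdot X,$$
with equality only for $Y=X$.  Thus $T(M)=\{X\}$, and in particular
$T(X)=\{X\}$.  The orbit from $M$ reaches $X$ in one step and stays
there.
\end{proof}

The result does not depend on how ties in $T$ are broken.  Near a
vertex there are no ties.  Any other $X \in \Ln$ has points of $\Ln$
with larger norm arbitrarily close to it, and no orbit from such a
point has $X$ as a limit point.

\end{document}
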